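# BEYOND GAUSSIAN WEIGHTS: WIDE NEURAL ODEs WITH HEAVY-TAILED AND SPARSE WEIGHTS AS GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Neural ODE with Gaussian weights converges to a Gaussian process as its width grows. The known proof of this neural network and Gaussian process (NNGP) correspondence requires a weight matrix of bounded operator norm, which rules out heavy-tailed and very sparse weights. For bounded Lipschitz activations, we establish the correspondence under a condition on the limit law of the row sums alone. The condition covers all i.i.d. weights that obey a central limit theorem, sparse weights of constant average degree, and weights attracted to a symmetric $\alpha$-stable law with $1\le\alpha<2$. The kernel determines the limit law of the row sums, so the classical kernel arises exactly when that law is the corresponding Gaussian. We also prove the mean-field limit conjectured by Touboul (2026) for heavy-tailed recurrent networks with $1\le\alpha<2$, with or without noise. The proof shows that $o(n)$ bits of corrections keep a finite-depth network of width $n$ close to the ODE, and that so few bits cannot alter its statistics.

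## 1 INTRODUCTION

Randomly initialized networks of fixed depth behave like Gaussian processes at large width (Neal, 1996; Lee et al., 2018; Yang, 2019). The paper *Infinitely Deep Residual Networks: Unveiling Wide Neural ODEs as Gaussian Processes*, cited below as IDRN, extends this fact to the Neural ODE (Chen et al., 2018)

$$f_\theta(x)=V\phi(h(x,T)),\qquad \frac{dh(x,t)}{dt}=W\phi(h(x,t)),\qquad h(x,0)=Ux, \tag{1}$$

where $U\in\mathbb R^{n\times n_{in}}$, $W\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{n_{out}\times n}$. Its main result, Theorem 4.5, states that for Gaussian weights and Lipschitz $\phi$, the outputs converge to independent Gaussian processes with a deterministic kernel $\Sigma^*$.

That proof compares (1) with a ResNet of depth $L$, at an error of order $e^{CT\|W\|}/L$. It therefore depends on $\|W\|=O(1)$. This bound can fail even for weights of finite variance: with Student-$t_3$ entries, $\|W\|$ is at least of order $n^{1/6}$. With $\alpha$-stable entries it is at least of order $n^{1/\alpha}$. It also diverges for sparse random matrices of constant average degree. In these cases the comparison does not transfer any fixed-depth result to (1).

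We remove the dependence on $\|W\|$. Our contributions are the following.

- For bounded Lipschitz activations, we prove the NNGP correspondence for (1) without any moment assumption on the entries of $W$. The same limit holds for weight-tied ResNets whose depth tends to infinity at any rate.
- We identify the universality classes. Among i.i.d. weights with tight row sums, the kernel is $\Sigma^*$ for every such activation if and only if the row sums tend to $\mathcal N(0,\sigma_w^2)$.
- We prove convergence of the empirical law of the neuron trajectories, allowing an intrinsic drift and noise. This gives Touboul's conjectured stable limit for $1\le\alpha<2$.
- We show that the new kernels are strictly positive definite on pairwise non-parallel inputs.

## 2 RELATED WORKS

**NNGP with shared weights**: IDRN and Gao et al. (2025) treat (1) with Gaussian weights. At fixed depth, Agazzi et al. (2026) give Wasserstein rates for Gaussian tensor programs, and Golikov & Yang (2022) and Han (2024) prove universality for light-tailed matrices. Celentano et al. (2021) treat continuous-time flows driven by sub-Gaussian matrices. The operator norm is bounded in all these settings. Stable weights have been studied at fixed depth with independent layers (Peluchetti et al., 2020).

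**Universality of random recurrent dynamics**: Geman & Hwang (1982) conjectured that the limits of large random systems are insensitive to the details of the coupling law. Results for linear interactions include Dembo et al. (2021), Dembo & Gheissari (2021) and Arnese & Hu (2026). The closest work is Touboul (2026), who considers bounded Lipschitz activations. He proves convergence for noisy networks with sub-Gaussian couplings and conjectures a stable limit for heavy-tailed couplings. He shows that the limit equation has a solution for $0<\alpha<2$, unique when $\alpha\ge1$ and the drift is affine, and he leaves convergence open. In the stable case, our limit equation is the time-integrated form of his.

**Origins of the tools**: Averaging over independent rows with the trajectories held fixed goes back to Ben Arous & Guionnet (1995) and Moynot & Samuelides (2002). We combine it with the method of types (Csiszár, 1998). Tracking a system from quantized corrections is a standard idea in control under data-rate limits (Tatikonda & Mitter, 2004; Liberzon & Mitra, 2018). Union bounds over short descriptions appear in adaptive data analysis (Dwork et al., 2015). Le et al. (2017) and Rebrova & Vershynin (2018) use Pietsch factorization to regularize sparse and heavy-tailed matrices. The main new step here is Lemma 4.3, which bounds the corrections needed to track (1).

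## 3 PRELIMINARY AND OVERVIEW OF RESULTS

The matrices $U,V,W$ are independent. As in IDRN, $U$ and $V$ have i.i.d. entries with laws $\mathcal N(0,\sigma_u^2/n_{in})$ and $\mathcal N(0,\sigma_v^2/n)$, where $\sigma_u,\sigma_v>0$. The entries of $W$ are i.i.d., with a law that may depend on $n$. Any limit in law of the row sums is infinitely divisible. Its characteristic function is thus $e^{-\psi}$, with $\psi$ continuous and $\psi(0)=0$.

**Assumption 3.1.** *The row sum $\sum_jW_{1j}$ converges in law. For some $\alpha\in[1,2]$, $m\in\mathbb R$ and $C<\infty$, the exponent of the limit satisfies*

$$|\psi(s)+\mathrm i ms|\le C|s|^\alpha,\qquad\forall s\in\mathbb R. \tag{2}$$

The following initializations satisfy this assumption.

| Weights | $\psi(s)$ | $\alpha$ |
|---|---|---|
| Row sums tending to $\mathcal N(0,\sigma_w^2)$, e.g. $W_{ij}=\sigma_w\xi_{ij}/\sqrt n$ with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ | $\sigma_w^2s^2/2$ | $2$ |
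| A copy of $\xi$ with probability $k/n$ and zero otherwise, with $\xi$ integrable | $k(1-\mathbb Ee^{\mathrm is\xi})$ | $1$ |
| Row sums tending to a symmetric stable law, including the Cauchy law | $c\lvert s\rvert^\alpha$ | $[1,2)$ |

Let $f^L_\theta$ be the ResNet obtained from (1) by $L$ Euler steps of size $T/L$, and let $f_\theta^\infty=f_\theta$.

**Theorem 3.2** (Informal version of Theorem 4.6). *Under Assumption 3.1, for bounded Lipschitz $\phi$, the Neural ODE tends to a Gaussian process whose kernel $\Sigma^\psi$ depends on the law of $W$ only through $\psi$.*

**Theorem 3.3** (Informal version of Theorem 4.7). *Different limit laws of the row sums give different NNGP correspondences.*

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and products and quotients of vectors are entrywise. Constants $C$ may change from line to line and do not depend on $n$.

## 4 MAIN RESULTS

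Unless stated otherwise, Assumption 3.1 holds and $\phi$ is bounded and Lipschitz. We study the more general system

$$h_i(t)=\zeta_i(t)+\int_0^tG(h_i(s))\,ds+Z_i(t),\qquad Z=W\Phi,\qquad \Phi_i(t)=\int_0^t\phi(h_i(\pi_Ls))\,ds. \tag{3}$$

Here $h_i(t)\in\mathbb R^N$ has one coordinate for each of $N$ inputs. The drift $G$ is Lipschitz, and $G,\phi$ act coordinatewise. We set $\pi_Ls=(T/L)\lfloor sL/T\rfloor$ and $\pi_\infty s=s$.

The paths $\zeta_i$ are i.i.d. with a fixed law and are independent of $W$. We assume $\mathbb E\|\zeta_1\|_\gamma^\gamma<\infty$ for some $\gamma\in(0,1)$, where $\|\cdot\|_\gamma$ is the supremum norm plus the $\gamma$-Hölder seminorm. The networks $f^L_\theta$ correspond to $G=0$ and $\zeta_i\equiv((Ux_1)_i,\dots,(Ux_N)_i)$.

For a bounded measurable path $g$, let $\mathcal Sg$ solve $u(t)=g(t)+\int_0^tG(u(s))ds$. Then $h_i=\mathcal S(\zeta_i+Z_i)$, and Gronwall's inequality gives

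$$|\mathcal Sg-\mathcal Sg'|(t)\le|g-g'|(t)+C\int_0^t|g-g'|,\qquad\|\mathcal Sg\|_\infty\le C(1+\|g\|_\infty). \tag{4}$$

### 4.1 THE LIMITING NEURON

A *test functional* is a finite sum $\Lambda(g)=\sum_k\langle s_k,g(\tau_k)\rangle$ with $s_k\in\mathbb R^N$ and $\tau_k\in[0,T]$. Write $\Phi_u(t)=\int_0^t\phi(u(s))ds$.

**Definition 4.1.** *A **mean-field solution** is a pair $(\zeta,Z)$ of independent continuous processes, with $\zeta$ distributed as $\zeta_1$, such that $u=\mathcal S(\zeta+Z)$ satisfies*

$$\mathbb Ee^{\mathrm i\Lambda(Z)}=\exp\big(-\mathbb E\,\psi(\Lambda(\Phi_u))\big)\quad\text{for every test functional }\Lambda. \tag{5}$$

Existence is part of Theorem 4.5. Uniqueness is proved in Appendix B.

**Proposition 4.1.** *Any two mean-field solutions have the same law.*

### 4.2 SHORT DESCRIPTIONS OF NEURAL ODE TRAJECTORIES

Three lemmas replace the operator norm bound. The first, proved in Appendix C, shows that $W$ becomes a contraction after we discard a few rows and apply diagonal scalings that are moderate on average.

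**Lemma 4.2.** *For every $\eta>0$ there is $C$ with the following property. For each $R\ge2$ and all large $n$, there are a random set $\mathcal G\subset[n]$ and random vectors $a,b\in\{1,2,4,\dots\}^n$, independent of $(\zeta_i)$, such that*

$$\|(Ww/a)_{\mathcal G}\|\le\|bw\|,\qquad\forall w\in\mathbb R^n, \tag{6}$$

*and, with probability at least $1-\eta$,*

$$|\mathcal G^c|\le Cn/R,\qquad\sum_i(a_ib_i)^{3/2}\le Cn,\qquad\|b\|^2\le Cn\log R. \tag{7}$$

Now fix an auxiliary depth $J$, and put $\beta=T/J$ and $t_\ell=\ell\beta$. Let $\mathcal Y$ be the finite set of sequences $(y^0,\dots,y^{J-1})$ in $\mathbb R^N$ whose entries are multiples of $1/J$ bounded by $\|\phi\|_\infty$. For $y\in\mathcal Y^n$, write $(Wy)_i=\sum_jW_{ij}y_j$ and $Y(t_\ell)=\beta\sum_{k<\ell}y^k$.

A *rule* is a list $F=(F_1,\dots,F_n)$ of deterministic measurable maps with values in $\mathcal Y$. We call $y$ a *fixed point* of $F$ if

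$$y_i=F_i(\zeta_i,(Wy)_i),\qquad\forall i\in[n].$$

A quantized ResNet with prescribed corrections is an example. The second lemma, proved in Appendix D, approximates (3) using a small family of such rules.

**Lemma 4.3.** *Let $L=L_n\to\infty$, where $L_n=\infty$ is allowed. For every $\eta>0$, all $J\ge J_0(\eta)$ and all $n\ge n_0(\eta,J)$, there is a deterministic family of at most $e^{\eta n}$ rules with the following property. With probability at least $1-\eta$, one of them has a fixed point $y$ satisfying*

$$\max_{\ell\le J}\frac1n\sum_i\Big[|\Phi_i(t_\ell)-Y_i(t_\ell)|+\min\{1,|Z_i(t_\ell)-(WY(t_\ell))_i|\}\Big]\le\eta. \tag{8}$$

The third lemma, proved in Appendix E, says that a fixed point has the statistics it would have if it were independent of $W$. Its exponential rate does not depend on $J$, on the rule, or on the law of the weights.

**Lemma 4.4.** *Let $F$ be a rule and let $g$ be real and measurable with $|g|\le1$. For deterministic $y$, put $\bar g(y)=\mathbb Eg(\zeta_1,(Wy)_1)$. The probability that $F$ has a fixed point $y$ with*

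$$\Big|\frac1n\sum_ig(\zeta_i,(Wy)_i)-\bar g(y)\Big|>\delta$$

*is at most $2(n+1)^{|\mathcal Y|}e^{-n\delta^2/2}$.*

### 4.3 NEURAL ODE $f_\theta$ AS A GAUSSIAN PROCESS

When $\eta<\delta^2/2$, Lemma 4.4 survives a union bound over the family in Lemma 4.3. This leads to the next two theorems, proved in Appendix F.

**Theorem 4.5.** *A mean-field solution exists. For every sequence $L_n\to\infty$ in $\mathbb N\cup\{\infty\}$, the empirical law $\frac1n\sum_i\delta_{h_i}$ of (3) converges in probability to the law of $u$, in the weak topology of measures on $C([0,T];\mathbb R^N)$.*

**Theorem 4.6.** *Let $L_n\to\infty$ in $\mathbb N\cup\{\infty\}$.*

*(i) Suppose Assumption 3.1 holds and $\phi$ is bounded and Lipschitz. As $n\to\infty$, the output coordinates of $f_\theta^{L_n}$ converge in finite-dimensional distributions to i.i.d. centered Gaussian processes on $\mathbb R^{n_{in}}$ with kernel*

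$$\Sigma^\psi(x,x')=\sigma_v^2\,\mathbb E\big[\phi(u(x,T))\phi(u(x',T))\big]. \tag{9}$$

*If the row sums tend to $\mathcal N(0,\sigma_w^2)$, then $\Sigma^\psi=\Sigma^*$.*

*(ii) Suppose $\phi$ is Lipschitz, possibly unbounded, and $W_{ij}=\sigma_w\xi_{ij}/\sqrt n$ for a fixed law with mean zero, variance one and finite fourth moment. Then the same convergence holds on the unit sphere, with kernel $\Sigma^*$.*

Part (i) is the main result. Part (ii) follows by combining known results. We record it so that the theorem contains the shared-weight case of IDRN, Theorem 4.5.

When $\psi(s)=\sigma_w^2s^2/2$, equation (5) says that $u$ is centered Gaussian with

$$\mathrm{Cov}(u(x,t),u(x',t'))=\frac{\sigma_u^2\langle x,x'\rangle}{n_{in}}+\sigma_w^2\int_0^t\!\!\int_0^{t'}\mathbb E\,\phi(u(x,s))\phi(u(x',s'))\,ds'ds.$$

For other exponents the hidden state is in general non-Gaussian, although the output is Gaussian. The following converse is proved in Appendix G.

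**Theorem 4.7.** *Fix $T>0$ and an exponent $\psi$ arising in Assumption 3.1. Let $W'$ have i.i.d. entries and tight row sums. The Neural ODE with weights $W'$ converges to the Gaussian process with kernel $\Sigma^\psi$ for every bounded Lipschitz $\phi$ if and only if the row sums of $W'$ converge to the law with exponent $\psi$.*

**Remark 4.8.** *Take $N=1$, $L=\infty$ and $\zeta_i(t)=X_i+\sigma B_i(t)$, with independent Brownian motions $B_i$ and $\sigma\ge0$. Then (3) is the network of Touboul (2026, equation (1)). The three regimes of his conjecture (Section 2.1) have exponents*

$$-\mathrm ims,\qquad-\mathrm ims+cs^2,\qquad-\mathrm ims+c|s|^\alpha.$$

*Theorem 4.5 gives the conjectured convergence of the empirical measure in the first two regimes, and in the third for $1\le\alpha<2$. It allows any Lipschitz drift and any initial law with a finite moment of some positive order. We do not address the quenched single-neuron part of the conjecture.*

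### 4.4 STRICT POSITIVE DEFINITENESS OF $\Sigma^\psi$

The independence of $\zeta$ and $Z$ reduces this question to the classical linear independence of ridge functions. The proof is in Appendix H.

**Theorem 4.9.** *If $\phi$ is nonconstant and $x_1,\dots,x_N$ are nonzero and pairwise non-parallel, then the matrix $[\Sigma^\psi(x_p,x_q)]_{p,q}$ is strictly positive definite.*

Antipodal inputs must be excluded in general, because an odd activation gives $f_\theta(-x)=-f_\theta(x)$.

## 5 CONCLUSION

For bounded Lipschitz activations, the NNGP correspondence for Neural ODEs holds even when the operator norm of the weights grows polynomially in the width. Its kernel is classified by the limit law of a row sum. Our argument gives no convergence rate. It also leaves open exponents outside (2), such as stable laws with $\alpha<1$, and unbounded activations when the weights have no fourth moment.

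## A USEFUL MATHEMATICAL RESULTS

Replacing $(\phi,W)$ by $(\phi/c,cW)$ preserves the trajectories $h_i$ and Assumption 3.1. In proving Proposition 4.1 through Theorem 4.5, we therefore assume that $|\phi|\le1$ and that $\phi$ is 1-Lipschitz. Let $\chi_n$ be the characteristic function of $W_{11}$.

**Theorem A.1** (Feller, 1971, Section XVII.1). *If the row sums converge in law with exponent $\psi$, then $n(1-\chi_n)\to\psi$ locally uniformly.*

Taking logarithms gives, for every $B$,

$$\sup_{|s_j|\le B}\Big|\prod_{j=1}^n\chi_n(s_j)-\exp\Big(-\frac1n\sum_j\psi(s_j)\Big)\Big|\to0. \tag{10}$$

For any real random variable $X$ with characteristic function $\chi$, average $1-\cos(sX)$ over $s\in[0,1/r]$. Since $1-\sin(x)/x\ge c\min\{1,x^2\}$,

$$\mathbb E\min\{1,X^2/r^2\}\le C\sup_{|s|\le1/r}(1-\mathrm{Re}\,\chi(s)). \tag{11}$$

Combine this with $|w1_{|w|\le1}-\sin w|\le\min\{1,w^2\}$. Whenever the row sums converge, we obtain

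$$n\mathbb E\min\{1,W_{11}^2\}+n|\mathbb EW_{11}1_{|W_{11}|\le1}|\le C,\qquad\lim_{R\to\infty}\limsup_nn\mathbb P(|W_{11}|>R)=0. \tag{12}$$

Under (2), we also have $\limsup_nn\mathbb E\min\{1,W_{11}^2/r^2\}\le C/r$ for $r\ge1$. Summing over dyadic ranges shows that, for each $R\ge2$ and all large $n$,

$$\begin{aligned}n\mathbb P(|W_{11}|>R)&\le C/R,& n\mathbb EW_{11}^21_{|W_{11}|\le R}&\le CR,\\ n\mathbb E|W_{11}|^{3/4}1_{1<|W_{11}|\le R}&\le C,& n\mathbb E|W_{11}|1_{1<|W_{11}|\le R}&\le C\log R,\end{aligned} \tag{13}$$

with $C$ independent of $R$.

Write $\|A\|_{\infty\to2}=\sup_{\|w\|_\infty\le1}\|Aw\|$.

**Theorem A.2** (Pietsch factorization; see Tropp, 2009). *For every real matrix $A$, there is a vector $d\ge0$ with $\|d\|\le\sqrt{\pi/2}\,\|A\|_{\infty\to2}$ and $\|Aw\|\le\|dw\|$ for all $w$.*

**Lemma A.3.** *If $A\in\mathbb R^{n\times n}$ has i.i.d. entries with $|\mathbb EA_{11}|+\mathbb EA_{11}^2\le c/n$, then $\mathbb E\|A\|_{\infty\to2}\le C(c)\sqrt n$.*

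*Proof.* Let $A_j$ be the columns of $A$. By duality, $\|A\|_{\infty\to2}=\sup_{\|w\|\le1}\sum_j|\langle A_j,w\rangle|$. For each such $w$, the sum has expectation at most $\sqrt{n(c+c^2)}$. By symmetrization and contraction (Ledoux & Talagrand, 1991), the expected supremum of the centered sum is at most $4\mathbb E\|\sum_j\epsilon_jA_j\|\le4\sqrt{cn}$, where the $\epsilon_j$ are independent random signs. $\square$

## B PROOF OF PROPOSITION 4.1

Let $X$ be a bounded random vector, with i.i.d. copies $X_j$ independent of $W$. By (10) and the law of large numbers, $\sum_jW_{1j}X_j$ converges in law, with limiting characteristic function $\exp(-\mathbb E\psi(\langle s,X\rangle))$. We use this fact twice.

**A tail bound.** Consider one coordinate of a solution. The finite-dimensional laws of $Z$ are limits of those of $\sum_jW_{1j}\Phi_{u_j}$, where the $u_j$ are independent copies of $u$. By (13), outside an event of probability $C/R$, the supremum of this sum is at most

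$$\int_0^T\Big|\sum_jW_{1j}1_{|W_{1j}|\le R}\,\phi(u_j(s))\Big|ds.$$

By (12) and (13), this integral has expectation at most $CR$. Markov's inequality and continuity of $Z$ give

$$\mathbb P(\|Z\|_\infty>R^2)\le C/R,\qquad R\ge2. \tag{14}$$

**Iterated couplings.** Take two solutions and any coupling $\Gamma_0$ of the laws of $u$ and $u'$. Given a coupling $\Gamma_k$, construct $(Z,Z')$ at rational times with

$$\mathbb Ee^{\mathrm i\Lambda(Z)+\mathrm i\Lambda'(Z')}=\exp\big(-\mathbb E_{\Gamma_k}\psi(\Lambda(\Phi_u)+\Lambda'(\Phi_{u'}))\big).$$

These are consistent characteristic functions by the fact above. The two marginals are those of the given solutions, so both processes extend continuously to $[0,T]$. With one independent $\zeta$, let $\Gamma_{k+1}$ be the law of $(\mathcal S(\zeta+Z),\mathcal S(\zeta+Z'))$. It couples the same two laws.

Fix a coordinate and define

$$D_k(t)=\big\|\min\{1,|u(t)-u'(t)|\}\big\|_{L^\alpha(\Gamma_k)},\qquad y=\int_0^tD_k.$$

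For $s\le t$, the variable $X=\Phi_u(s)-\Phi_{u'}(s)$ satisfies $\|X\|_{L^\alpha(\Gamma_k)}\le2y$, by Minkowski's inequality. Put $\Delta=Z-Z'$. The characteristic function of $\Delta(s)-m\mathbb EX$ at $\tau$ is

$$\exp(-\mathbb E[\psi(\tau X)+\mathrm im\tau X]).$$

By (2) and $\mathrm{Re}\,\psi\ge0$, it differs from $1$ by at most $C|\tau y|^\alpha$. Since $|m\mathbb EX|\le Cy$, inequality (11) gives $\mathbb P(|\Delta(s)|>r)\le C(y/r)^\alpha$ for all $r>0$. If $y>0$, integration yields

$$\|\min\{B,|\Delta(s)|\}\|_{L^\alpha}\le Cy\log(e+B/y).$$

Choose $B=2(2+y^{-2})^2$. By (14), $\mathbb P(\|\Delta\|_\infty>B)^{1/\alpha}\le Cy^{2/\alpha}\le Cy$. Now (4) gives

$$D_{k+1}(t)\le C\omega\Big(\int_0^tD_k\Big),\qquad\omega(y)=y\log(e+1/y).$$

This also holds when $y=0$, with $\omega(0)=0$.

The function $\omega$ is continuous and increasing, and $D_k\le1$. By the reverse Fatou lemma, $\bar y(t)=\int_0^t\limsup_kD_k$ satisfies $\bar y'\le C\omega(\bar y)$ almost everywhere. Since $\int_{0+}dy/\omega(y)=\infty$, Osgood's lemma gives $\bar y=0$. Hence $D_k(t)\to0$ for every $t$ and every coordinate. The laws of $u$ and $u'$ therefore agree, and (5) determines the law of $Z$. $\square$

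## C PROOF OF LEMMA 4.2

Form $A$ from $W$ by replacing each entry of modulus greater than $1$ with an independent sample from the law of $W_{11}$ conditioned on $|W_{11}|\le1$. Then $A$ has i.i.d. entries and is independent of the array $(W_{ij}1_{|W_{ij}|>1})$.

Let $d$ be a nonnegative integer vector of least norm such that $\|Aw\|\le\|dw\|$ for all $w$, with ties broken lexicographically. By (12), Lemma A.3 and Theorem A.2, we have $\|d\|^2\le Cn$ with probability at least $1-\eta/2$.

Let $\mathcal G$ consist of the rows $i$ with $|W_{ii}|\le1$ and $\max_j|W_{ij}|\le R$. Define

$$B_{ij}=|W_{ij}|1_{\{1<|W_{ij}|\le R,\ i\ne j\}},\qquad\rho_i=\sum_jB_{ij},\qquad\kappa_j=\sum_iB_{ij}.$$

For $i\in\mathcal G$ we have $|W_{ij}-A_{ij}|\le2B_{ij}$. By Cauchy–Schwarz,

$$\sum_i\frac{(\sum_jB_{ij}|w_j|)^2}{1+\rho_i}\le\sum_j\kappa_jw_j^2.$$

Let $a_i$ and $b_i$ be $\sqrt{1+\rho_i}$ and $3(1+d_i+\sqrt{\kappa_i})$, rounded up to powers of two. Then

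$$\|(Ww/a)_{\mathcal G}\|\le\|dw\|+2\|\sqrt\kappa\,w\|\le\|bw\|,$$

which is (6).

For each $i$, the objects $A,\rho_i,\kappa_i$ are independent, because $B$ has zero diagonal. Subadditivity of $r\mapsto r^{3/4}$ and (13) give $\mathbb E\rho_i^{3/4}+\mathbb E\kappa_i^{3/4}\le C$ and $\mathbb E\kappa_i\le C\log R$. Therefore

$$\mathbb E[(a_ib_i)^{3/2}\mid A]\le C(1+d_i^2),\qquad\mathbb E[b_i^2\mid A]\le C(d_i^2+\log R).$$

Also $\mathbb E|\mathcal G^c|\le Cn/R+C$. Markov's inequality gives (7). $\square$

## D PROOF OF LEMMA 4.3

It suffices to treat $N=1$. For general $N$, apply this case to each coordinate with $\eta/N$ and take the product of the families.

We choose a threshold $K\ge2$ large, then $J$ large, and then $n$ large enough that $L_n\ge J$ and Lemma 4.2 applies. Constants may depend on $\eta$, but not on $K$, $J$ or $n$.

Apply Lemma 4.2 with failure probability $\eta/2$ and $R=J^2$, and put $M_i=a_ib_i$. Let $w_i=\min\{1,J^{-\gamma}(1+\|\zeta_i\|_\gamma)\}$. Then $\mathbb Ew_i^2\le CJ^{-\gamma^2}$, and $w$ is independent of $b$. Thus, with probability at least $1-\eta$, we have (7) and

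$$\|bw\|^2\le CnJ^{-\gamma^2}\log J. \tag{15}$$

We work on this event. Divide the neurons into three sets:

- the *exceptional* set $\mathcal E=\mathcal G^c\cup\{i:M_i>J^{3/4}\}$;
- the *fast* set $\mathcal F=\{i\notin\mathcal E:M_i>K\}$;
- the remaining, *slow*, neurons.

By (7),

$$|\mathcal E|\le CnJ^{-9/8},\qquad|\mathcal F|\le CnK^{-3/2}. \tag{16}$$

**Step 1: discretization error.** Let $v(t)=\phi(h(\pi_Lt))$, and let $\bar v^\ell$ be its average over $[t_\ell,t_{\ell+1}]$. Then $Z^\ell:=Z(t_\ell)$ satisfies exactly

$$Z^{\ell+1}=Z^\ell+\beta W\bar v^\ell.$$

Let $Z^\circ$ be the step path equal to $Z^\ell$ on $[t_\ell,t_{\ell+1})$, and set

$$r_i^\ell=\bar v_i^\ell-\phi\big(\mathcal S(\zeta_i+Z_i^\circ)(t_\ell)\big).$$

For $t\in[t_\ell,t_{\ell+1}]$, the time $\pi_Lt$ lies in $I_\ell=[t_\ell-\beta,t_\ell+\beta]\cap[0,T]$. Bound the oscillation of $h_i$ on $I_\ell$ using (3) and (4). Then compare $Z_i$ with $Z_i^\circ$ using (4). Since $|r_i^\ell|\le2$, we obtain

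$$|r_i^\ell|\le C\Big(w_i+\int_{I_\ell}|\dot Z_i|+\beta\int_0^T|\dot Z_i|\Big).$$

Because $\dot Z=Wv$ and $|v_j|\le1$, inequality (6) gives $\|(b\dot Z(t))_{\mathcal E^c}\|\le J^{3/4}\|b\|$. Together with (7) and (15), this shows that for large $J$,

$$\|(br^\ell)_{\mathcal E^c}\|+\|b\|/J\le\varepsilon\sqrt n,\qquad\varepsilon:=1/\log J. \tag{17}$$

**Step 2: a corrected network.** Let $Q$ round toward zero to a multiple of $1/J$. Starting from $\hat Z^0=0$, define

$$y_i^\ell=\begin{cases}Q(\bar v_i^\ell),&i\in\mathcal E,\\ Q\phi\big(\mathcal S(\zeta_i+\hat Z_i^\circ)(t_\ell)\big),&i\notin\mathcal E,\end{cases}\qquad\hat Z^{\ell+1}=\hat Z^\ell+\beta Wy^\ell+c^{\ell+1}. \tag{18}$$

Here $\hat Z^\circ$ is the step path of the $\hat Z^\ell$. The recursion is well defined because $(\mathcal Sg)(t)$ depends only on $g$ up to time $t$.

To specify the corrections $c$, put $\delta^\ell=\bar v^\ell-y^\ell$. On $\mathcal E^c$, put $z^\ell=b(Z^\ell-\hat Z^\ell)$ and $q^\ell=W\delta^\ell/a$. Then

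$$z_i^{\ell+1}=z_i^\ell+\beta M_iq_i^\ell-b_ic_i^{\ell+1},\qquad\|q^\ell\|\le\|b\delta^\ell\|. \tag{19}$$

Let $\lambda=4K$. For a fast neuron, let $k_i=\lfloor1/(4\beta M_i)\rfloor$, which is at least $1$ for large $J$. At each positive multiple $\ell<J$ of $k_i$, choose

$$c_i^\ell=\frac{\varepsilon e^{\lambda t_\ell}}{b_i}\,m_i^\ell,\qquad m_i^\ell=\mathrm{trunc}\Big(\frac{z_i^{\ell-1}+\beta M_iq_i^{\ell-1}}{\varepsilon e^{\lambda t_\ell}}\Big), \tag{20}$$

where trunc rounds toward zero to an integer. This ensures $|z_i^\ell|\le\varepsilon e^{\lambda t_\ell}$ at these times. All other corrections are zero.

**Step 3: stability.** For scalar or vector sequences, define

$$\|g\|_*^2=\beta\sum_{\ell<J}e^{-2\lambda t_\ell}\|g^\ell\|^2.$$

Since $\beta\sum_{j\ge1}e^{-\lambda\beta j}\le1/\lambda$, Young's convolution inequality and (19) give $\|z_i\|_*\le\frac14\|q_i\|_*$ for slow $i$. For fast $i$, going back to the last correction, or to time zero, gives

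$$|z_i^\ell|\le\varepsilon e^{\lambda t_\ell}+\beta M_i\sum_{k=\max(0,\ell-k_i)}^{\ell-1}|q_i^k|.$$

As $\beta M_ik_i\le1/4$, it follows that $\|z_i\|_*\le\varepsilon\sqrt T+\frac14\|q_i\|_*$. Combining the coordinates,

$$\|z\|_*\le\varepsilon\sqrt{nT}+\tfrac14\|b\delta\|_*.$$

On the other hand, (4), (17) and (18) give

$$\|b\delta^\ell\|\le\|z^\ell\|+C\beta\sum_{k<\ell}\|z^k\|+\varepsilon\sqrt n.$$

Thus $\|b\delta\|_*\le2\|z\|_*+\varepsilon\sqrt{nT}$ once $\lambda\ge C$. The two bounds imply

$$\|q\|_*\le\|b\delta\|_*\le6\varepsilon\sqrt{nT}. \tag{21}$$

Since $\Phi(t_\ell)-Y(t_\ell)=\beta\sum_{k<\ell}\delta^k$, we obtain

$$\|b(\Phi(t_\ell)-Y(t_\ell))\|\le6Te^{4KT}\varepsilon\sqrt n.$$

Slow neurons have $a_i\le K$. By (6), the restriction of $Z(t_\ell)-WY(t_\ell)$ to them has norm at most $K$ times this bound. Using $b_i\ge1$ and (16), the left side of (8) is at most

$$C\big(Ke^{4KT}\varepsilon+K^{-3/2}+J^{-9/8}\big).$$

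This is below $\eta$ when $K$, and then $J$, are large.

**Step 4: counting the rules.** By (18), $y$ is a fixed point of a rule determined by the following data:

1. the sets $\mathcal E$ and $\mathcal F$;
2. the sequences $y_i$ for $i\in\mathcal E$;
3. the powers of two $a_i,b_i$ and the integers $m_i^\ell$, for $i\in\mathcal F$.

Once these data are fixed, $y_i$ is a deterministic function of $\zeta_i$ and $(Wy)_i$. We bound the length of a binary encoding of the data.

By (16), item 1 costs at most $Cn(K^{-3/2}\log K+J^{-9/8}\log J)$ bits. Item 2 costs at most $C|\mathcal E|J\log J\le CnJ^{-1/8}\log J$ bits.

For item 3, put $p_i=\|q_i\|_*/\varepsilon$, so that $\sum_ip_i^2\le36nT$ by (21). Neuron $i$ has at most $J/k_i\le8TM_i$ corrections. The blocks between corrections are disjoint, so (19), (20) and Cauchy–Schwarz give

$$\sum_\ell|m_i^\ell|\le8TM_i+\sqrt T\,M_ip_i.$$

An integer $m$ has a prefix-free encoding of length $C(1+\log(1+|m|))$. Moreover, $\log(1+|m|)\le\log M_i+|m|/M_i$. Including $a_i$ and $b_i$, neuron $i$ therefore costs at most $C(M_i\log M_i+p_i)$ bits. By (7) and (16), the total for item 3 is at most

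$$CK^{-1/4}\sum_iM_i^{3/2}+C\sqrt{n|\mathcal F|}\le CnK^{-1/4}.$$

This bound does not depend on $J$.

For $K$, and then $J$, large, the whole encoding has at most $\eta n$ bits. Let the family consist of the rules specified by all valid encodings of at most this length. It is deterministic and has at most $2^{\eta n+1}\le e^{\eta n}$ members for large $n$. $\square$

## E PROOF OF LEMMA 4.4

The *type* of $y\in\mathcal Y^n$ is the empirical distribution of its $n$ components. There are at most $(n+1)^{|\mathcal Y|}$ types. Fix one.

For each deterministic $y$ of this type, the pairs $(\zeta_i,(Wy)_i)$ are i.i.d. Their common law $P$ depends only on the type, because the entries of a row are exchangeable. Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $E$ be the event $|\frac1n\sum_ig(X_i)-\int g\,dP|>\delta$. The probability that a given $y$ is a fixed point with the stated deviation equals

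$$\mathbb P\big(E\cap\{F_i(X_i)=y_i\ \forall i\}\big).$$

These events are disjoint for different $y$. Their probabilities therefore sum to at most $\mathbb P(E)$, which is at most $2e^{-n\delta^2/2}$ by Hoeffding's inequality. Summing over types completes the proof. $\square$

## F PROOFS OF THEOREMS 4.5 AND 4.6

### F.1 CONVERGENCE OF THE EMPIRICAL LAW

Let $\mu_n=\frac1n\sum_i\delta_{(\zeta_i,Z_i)}$.

**Tightness.** Fix $\eta>0$. On the event (7), inequality (6) gives

$$\sum_{i\in\mathcal G}a_i^{-2}\int_0^T|\dot Z_i|^2\le Cn\log R,\qquad\sum_ia_i^{3/2}\le Cn.$$

Choose $R$ large and then $B$ large. All but $\eta n$ neurons then satisfy $\int_0^T|\dot Z_i|^2\le B$. Paths starting at zero with this bound form a compact set. Thus $\mathbb E\mu_n$ is tight, and so are the laws of the random measures $\mu_n$.

The map $\mathcal S$ is continuous, so the mean empirical laws of the $h_i$ are tight as well. Since $L_n\to\infty$, it follows that

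$$\frac1n\sum_i\|\Phi_i-\Phi_{h_i}\|_\infty\to0\quad\text{in probability}. \tag{22}$$

**Identification.** Fix test functionals $\Lambda,\Lambda'$ whose times are rational multiples of $T$, and define

$$H(\mu)=\int e^{\mathrm i\Lambda'(\zeta)+\mathrm i\Lambda(Z)}d\mu-\mathbb Ee^{\mathrm i\Lambda'(\zeta_1)}\exp\Big(-\int\psi\big(\Lambda(\Phi_{\mathcal S(\zeta+Z)})\big)d\mu\Big).$$

This functional is weakly continuous. We claim that $H(\mu_n)\to0$ in probability.

Let $\delta\in(0,1)$. Apply Lemma 4.3 with $\eta=\delta^2/4$, choosing $J$ so that all the test times are grid points. Apply Lemma 4.4 to each rule in the family, with the real and imaginary parts of $e^{\mathrm i\Lambda'(\zeta_i)+\mathrm i\Lambda((WY)_i)}$. The total failure probability is at most

$$\eta+4(n+1)^{|\mathcal Y|}e^{-n\delta^2/4}.$$

Outside this failure event, there is a $y$ satisfying (8) and

$$\Big|\frac1n\sum_ie^{\mathrm i\Lambda'(\zeta_i)+\mathrm i\Lambda((WY)_i)}-\mathbb Ee^{\mathrm i\Lambda'(\zeta_1)}\prod_j\chi_n(\Lambda(Y_j))\Big|\le2\delta.$$

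The numbers $\Lambda(Y_j)$, $\Lambda(\Phi_j)$ and $\Lambda(\Phi_{h_j})$ lie in a fixed compact interval, where $\psi$ is uniformly continuous. Use (10) to replace the product by an exponential. Then use (8) to replace $WY$ by $Z$ and $Y$ by $\Phi$, and apply (22). The resulting bound on $|H(\mu_n)|$ tends to zero as $n\to\infty$ and then $\delta\to0$. This proves the claim.

Let $\mu$ be any subsequential limit in law of $\mu_n$. Almost surely, $H(\mu)=0$ for all the above test functionals with rational coefficients. By continuity, the same holds for all test functionals. Under $\mu$, therefore, $\zeta$ has the prescribed law, $\zeta$ and $Z$ are independent, and (5) holds.

Thus a mean-field solution exists. By Proposition 4.1, every subsequential limit equals its law, so $\mu_n$ converges in probability. Applying the continuous map $(\zeta,Z)\mapsto\mathcal S(\zeta+Z)$ proves Theorem 4.5. $\square$

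### F.2 BOUNDED ACTIVATIONS

Given $U$ and $W$, the output coordinates at $x_1,\dots,x_N$ are independent centered Gaussian vectors with covariance

$$\hat\Sigma_n(x_p,x_q)=\frac{\sigma_v^2}n\sum_i\phi(h_i(x_p,T))\phi(h_i(x_q,T)).$$

By Theorem 4.5, this converges in probability to (9). Bounded convergence of the conditional characteristic functions gives the Gaussian limit. The limit depends on $W$ only through $\psi$. For $\psi(s)=\sigma_w^2s^2/2$, it therefore equals the limit for Gaussian weights, whose kernel is $\Sigma^*$. This proves Theorem 4.6(i). $\square$

### F.3 UNBOUNDED ACTIVATIONS

We use two published results.

1. If a square matrix has i.i.d. centered entries from a fixed law with variance $\sigma^2$ and finite fourth moment, then its norm divided by $\sqrt n$ tends to $2\sigma$ (Yin et al., 1988).
2. Consider a fixed tensor program with Gaussian initial vectors and smooth nonlinearities whose derivatives are polynomially bounded. Its coordinate averages have the same deterministic limits for Gaussian matrices as for matrices with independent centered entries of the same variance, of order $1/n$, and $k$-th absolute moments $O(n^{-k/2})$ for all $k$ (Golikov & Yang, 2022).

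Fix $\eta\in(0,1)$. Truncate, center and rescale $\xi$ to obtain a bounded $\tilde\xi$ of variance one with $\mathbb E(\xi-\tilde\xi)^2\le\eta^2$, and let $\tilde W$ be the resulting matrix. Mollify $\phi$ to obtain $\tilde\phi$ with $\|\phi-\tilde\phi\|_\infty\le\eta$ and no larger Lipschitz constant.

By the first result, with probability tending to one, $\|W\|,\|\tilde W\|\le3\sigma_w$ and $\|W-\tilde W\|\le3\sigma_w\eta$. Also $\|U\|\le C\sqrt n$ with probability tending to one. Gronwall's inequality shows that replacing $(W,\phi,L_n)$ by $(\tilde W,\tilde\phi,J)$ changes $\hat\Sigma_n$ by at most $C(\eta+1/J+1/L_n)$.

The same comparison applies to the Gaussian Neural ODE, with its matrix left unchanged. By the second result, the two depth-$J$ kernels have the same limit. The empirical kernel of the Gaussian Neural ODE tends to $\Sigma^*$ (IDRN, Lemma 4.1; Gao et al., 2025). Letting $n\to\infty$, then $\eta\to0$ and $J\to\infty$, gives $\hat\Sigma_n\to\Sigma^*$ in probability. The conclusion follows as in F.2. $\square$

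## G PROOF OF THEOREM 4.7

Sufficiency is Theorem 4.6(i). For necessity, pass to any subsequence along which the row sums $S_i'$ of $W'$ converge in law, say to $S'$.

Fix an input $x$ and a Lipschitz function $g$ with $|g|\le1$, and take $\phi=1+\varepsilon g$. Then

$$h_i(x,T)=(Ux)_i+TS_i'+\varepsilon(W'w)_i,\qquad\|w\|_\infty\le T.$$

By (12), Lemma A.3 applies to the matrix $(W'_{ij}1_{|W'_{ij}|\le R})$. Hence

$$\mathbb E\frac1n\sum_i\min\{1,\varepsilon|(W'w)_i|\}\le n\mathbb P(|W_{11}'|>R)+C_R\varepsilon.$$

The right side vanishes in the limit $n\to\infty$, then $\varepsilon\to0$, then $R\to\infty$.

An output coordinate has characteristic function $\mathbb Ee^{-s^2\hat\Sigma_n(x,x)/2}$. Its convergence to $\mathcal N(0,\Sigma^\psi(x,x))$ thus forces $\hat\Sigma_n(x,x)\to\Sigma^\psi(x,x)$ in probability, by the continuity theorem for Laplace transforms. The convergence also holds in expectation, by boundedness. Expanding $(1+\varepsilon g)^2$ now gives

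$$\lim_{\varepsilon\downarrow0}\frac{\Sigma^\psi(x,x)-\sigma_v^2}{2\varepsilon\sigma_v^2}=\mathbb Eg(\zeta+TS'),$$

where $\zeta$ has the law of $(Ux)_1$ and is independent of $S'$.

The same computation applies to weights satisfying Assumption 3.1, whose row sums tend to a variable $S$ with exponent $\psi$. Therefore $\zeta+TS'$ and $\zeta+TS$ have the same law. The characteristic function of $\zeta$ never vanishes, so $S'$ and $S$ have the same law. Tightness gives convergence along the full sequence. $\square$

## H PROOF OF THEOREM 4.9

Suppose $\sum_{p,q}c_pc_q\Sigma^\psi(x_p,x_q)=0$. Then $\sum_pc_p\phi(u(x_p,T))=0$ almost surely. We can write $u(x_p,T)=\langle g,x_p\rangle+Z(x_p,T)$, with $g$ a nondegenerate Gaussian vector independent of $Z$. By Fubini's theorem and continuity, there are numbers $z_p$ such that

$$\sum_pc_p\phi(\langle g,x_p\rangle+z_p)=0,\qquad\forall g\in\mathbb R^{n_{in}}.$$

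Assume $c_p\ne0$. For each $q\ne p$, choose $e_q$ with $\langle e_q,x_q\rangle=0$ and $\langle e_q,x_p\rangle=1$. Take finite differences in $g$ with increments $se_q$, one for each $q\ne p$. This removes every term except the $p$-th.

The $(N-1)$-fold difference of $\phi$ with step $s$ therefore vanishes for every $s$. Each sequence $k\mapsto\phi(r+ks)$ is then a bounded polynomial, and hence constant. Thus $\phi$ is constant, a contradiction. $\square$
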